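# Optimal Extrapolation Order Along Step-Size Paths in Nonlinear Two-Timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Along a step-size path $\varepsilon=\eta^p$, the stationary bias of nonlinear two-timescale stochastic approximation contains the powers $1,p,2p-1,\ldots$ of the fast step $\eta$. Richardson–Romberg extrapolation removes one power per additional run. This paper determines the best order attainable from $N$ stationary means on the path by any rule, including nonlinear and adaptive rules. With $d_x$ fast and $d_\theta$ slow coordinates, no rule improves on the Richardson–Romberg order when $N\le 2d_xd_\theta+2$. With one more run, a stable nonlinear rule removes all these powers at once, for every $p>1$. The number of runs needed by linear rules instead diverges as $p\downarrow1$. The threshold arises because the leading bias is a rational function of the step-size ratio with $d_xd_\theta$ independently movable poles. We also prove that the known remainder exponents, $3/2$ in the general Markov setting and $2$ for smoother models with additive independent noise, cannot be improved.

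## 1 Introduction

Two-timescale stochastic approximation (SA) updates $d_x$ coordinates with a fast step $\eta$ and $d_\theta$ coordinates with a slow step $\varepsilon=\rho\eta$. When both steps are constant, a long time average estimates the stationary mean $M$, which differs from the equilibrium $z^\star$. Extrapolation estimates $z^\star$ by combining the means obtained at several step sizes.

Madhusudanarao and Singh [1] prove that

$$M=z^\star+\eta\,b(\rho)+O(\eta^\kappa)$$

uniformly for small $\rho$, with $b$ analytic at zero. Here $\kappa=3/2$ under their standing assumptions, and $\kappa=2$ for smoother models with additive independent noise. On the path $\varepsilon=\eta^p$, the Taylor series of $b$ generates the exponents

$$\gamma_k=1+(k-1)(p-1),\qquad k=1,2,\ldots.$$

Their path-adapted weights give order $\min\{\gamma_N,\kappa\}$ from $N$ runs. Each run therefore gains only $p-1$ in the exponent. We ask whether a different use of the runs can gain more.

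The answer depends on the product $\nu=d_xd_\theta$. We prove that the optimal order is

$$
\begin{cases}
\min\{\gamma_N,\kappa\},&N\le 2\nu+2,\\
\kappa,&N\ge 2\nu+3.
\end{cases}
$$

Among linear rules, it is $\min\{\gamma_N,\kappa\}$ for every $N$. In particular, the three-run exponent $\min\{2p-1,3/2\}$ of [1, Proposition 3] is optimal in every dimension. For one fast and one slow coordinate, $p=1.1$ and $\kappa=2$, the orders are:

| Number of runs | 1 | 2 | 3 | 4 | 5 | 11 |
|---|---|---|---|---|---|---|
| Best linear rule | 1 | 1.1 | 1.2 | 1.3 | 1.4 | 2 |
| Best rule | 1 | 1.1 | 1.2 | 1.3 | **2** | 2 |

The jump comes from the covariance equation. We show that $b=P/q$ for polynomials with $\deg P\le\nu+1$, $\deg q\le\nu$ and $q(0)=1$. Up to the remainder, each coordinate of $M$ then depends on $2\nu+3$ unknowns: one for the equilibrium, $\nu+2$ for the numerator, and $\nu$ for the denominator.

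This count does not by itself give a lower bound. For a decoupled Jacobian, the $\nu$ poles are determined by ratios of fast and slow eigenvalues, so they have only $d_x+d_\theta-1$ degrees of freedom. We show that coupling frees all $\nu$ of them. A rule may also choose nearly coincident steps, which amplifies the remainder. We control this effect by extending the stationary mean to complex steps. The resulting bound holds for almost every member of one fixed family of smooth, globally contractive recursions driven by fair signs.

The lower bounds concern rules that observe stationary means. They do not cover algorithms that modify the recursion or use other statistics of the trajectory. Two runs with a *common* ratio already attain order $\kappa$ [1, Section 6], so our result gives the exact cost of keeping the runs on the path.

**Related work.** Single-timescale bias expansions and linear extrapolation are developed in [2,3]. For nonlinear Markovian SA, Huo et al. [4] obtain remainder exponent $3/2$, and Allmeier and Gast [5] obtain exponent $2$ under greater smoothness. Kwon et al. [6] treat extrapolation for linear two-timescale recursions. Lamouri, Baudry and Gast [7] and Sarkar and Aggarwal [8] prove lower bounds for nonlinear two-timescale iterates without extrapolation.

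The closest work is [1], whose expansion we use for the upper bounds. Its solvable example evaluates particular weights, and our examples build on its use of a shared input and a quadratic readout. It gives no lower bound over rules and lists sharper Markov remainders as an open question. Theorem 3 shows that its assumptions permit no larger exponent.

The block structure behind our denominator $q$ is used in control theory to compute stability ranges of singularly perturbed systems [9,10]. Rational extrapolation is classical [11], and stabilizing a nonlinear extrapolation by controlling its coefficients appears in [12]. The Gaussian-prior argument for Theorem 3 is a standard device of information-based complexity [13].

**Notation.** Set $d=d_x+d_\theta$ and $\delta=p-1>0$. The vectors $\iota,\ell\in\mathbb R^d$ are the first and last coordinate vectors, and $\mathbf 1$ is the all-ones vector. Transposition $\top$ never includes complex conjugation. Divided differences are written $f[\rho_1,\ldots,\rho_k]$. Positive constants $c,C_*$ may change between occurrences and do not depend on the step sizes.

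## 2 Model and Assumptions

### 2.1 Recursion and Standing Assumptions

For $z=(x,\theta)\in\mathbb R^{d_x}\times\mathbb R^{d_\theta}$, consider

$$
z_{k+1}=z_k+\eta D_\rho G(Y_k,z_k),\qquad D_\rho=\operatorname{diag}(I_{d_x},\rho I_{d_\theta}),
$$

where $(Y_k)$ is an exogenous finite-state Markov chain. Let $\bar G$ be the average of $G$ under the invariant law of the chain. Fix a zero $z^\star$ of $\bar G$, and write its Jacobian there as

$$
J=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad S=D-CA^{-1}B.
$$

**Assumption 1** (Assumptions 1–5 of [1]). The chain satisfies a Doeblin condition. Each $G(y,\cdot)$ is $C^2$ with bounded first and second derivatives, and $\bar G$ is $C^3$ near $z^\star$. The matrices $A$ and $S$ are Hurwitz. For all small $\eta,\rho>0$, a selected joint invariant law satisfies $\mathbb E\|z-z^\star\|^4\le C_*\eta^2$.

**Assumption 2** (Additive independent noise). The inputs are i.i.d., and $G(y,z)-\bar G(z)$ does not depend on $z$. The field $\bar G$ is $C^4$ with bounded derivatives of orders one to four, and $\mathbb E\|z-z^\star\|^6\le C_*\eta^3$.

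Let $\mathcal M_{3/2}$ be the class of models satisfying Assumption 1, and let $\mathcal M_2$ be the subclass also satisfying Assumption 2. Write $M(\eta,\varepsilon)$ for the stationary mean and $M(\eta)=M(\eta,\eta^p)$.

We use the following result [1, Theorems 1 and 4]. For $\kappa\in\{3/2,2\}$ and each model in $\mathcal M_\kappa$, uniformly for small $\rho$,

$$
M(\eta,\rho\eta)=z^\star+\eta b(\rho)+O(\eta^\kappa),\qquad
b(\rho)=-J^{-1}\{\mathcal C(\Sigma_\rho)+r_0+\rho r_1\}. \tag{1}
$$

Here $r_0,r_1$ are fixed vectors and $\mathcal C(\Sigma)_i=\frac12\operatorname{tr}(\nabla^2\bar G_i(z^\star)\Sigma)$. With $Q$ the long-run covariance of $G(Y_k,z^\star)$, the matrix $\Sigma_\rho$ is the unique solution of

$$
D_\rho J\Sigma_\rho+\Sigma_\rho J^\top D_\rho+D_\rho QD_\rho=0. \tag{2}
$$

### 2.2 Extrapolation Rules

For each small $h>0$, an *$N$-run rule* selects steps $\eta_1,\ldots,\eta_N\in[h,Lh]$, observes the exact vectors $M(\eta_j)$, and returns an estimate $\widehat z_h$. The constant $L>1$ is chosen by the rule and is independent of $h$. Each step may be any Borel function of the preceding observations, and the estimate may be any Borel function of all of them. A repeated step supplies no information, so we take the steps to be distinct.

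A rule is *linear* if $\widehat z_h=\sum_jw_jM(\eta_j)$ with $\sum_jw_j=1$, where the steps and weights may depend on $h$ but not on the observations. A rule has *order $\gamma$* on a class if $\|\widehat z_h-z^\star\|=O(h^\gamma)$ for each model in it. As in [1], the implied constant may depend on the model.

The path-adapted Richardson–Romberg rule takes $\eta_j=2^{j-1}h$, with ratios $\rho_j=\eta_j^\delta$ and weights defined by

$$
\sum_{j=1}^Nw_jt^{j-1}=\prod_{k=1}^{N-1}\frac{t-2^{\gamma_k}}{1-2^{\gamma_k}}.
$$

These weights satisfy

$$
\sum_jw_j=1,\qquad \sum_jw_j\eta_j\Pi(\rho_j)=0\quad\text{for every polynomial $\Pi$ with }\deg\Pi\le N-2. \tag{3}
$$

By (1) and the analyticity of $b$, this rule has order $\min\{\gamma_N,\kappa\}$.

## 3 Dependence of the Bias on the Step-Size Ratio

### 3.1 Rational Form of the Leading Coefficient

In the original coordinates, the ratio multiplies only the cross block in the rescaled covariance equation. This bounds the degree of its solution.

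**Proposition 1** (Rational bias coefficient). *Under Assumption 1, $b=P/q$, where $P$ is a vector polynomial of degree at most $\nu+1$ and $q$ is a scalar polynomial of degree at most $\nu$. The polynomial $q$ depends only on $J$, and $q(0)=1$.*

*Proof.* Substitute $\Sigma_\rho=\begin{pmatrix}U&\rho R\\\rho R^\top&\rho V\end{pmatrix}$ into (2). Dividing the cross block by $\rho$ and the slow block by $\rho^2$ gives

$$
\begin{aligned}
AU+UA^\top+\rho(BR^\top+RB^\top)&=-Q_{xx},\\
AR+\rho RD^\top+BV+UC^\top&=-Q_{x\theta},\\
DV+VD^\top+CR+R^\top C^\top&=-Q_{\theta\theta}.
\end{aligned}\tag{4}
$$

Let $\mathscr A(\rho)$ be the matrix of this system, with $U$ and $V$ symmetric. The homogeneous system at $\rho=0$ gives successively $U=0$, $R=-A^{-1}BV$ and $SV+VS^\top=0$. Hence $V=0$ and $R=0$, so $\mathscr A(0)$ is invertible.

Only the $\nu$ columns corresponding to $R$ depend on $\rho$, and they are affine in $\rho$. Every minor of $\mathscr A(\rho)$ therefore has degree at most $\nu$. Put

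$$q(\rho)=\det\mathscr A(\rho)/\det\mathscr A(0).$$

By Cramer's rule, $q\Sigma_\rho$ is a polynomial of degree at most $\nu+1$. The claim follows from (1). ∎

For $d_x=d_\theta=1$, one finds $q=1+\rho D/A$. Writing $b_k$ for the Taylor coefficients of $b$, we obtain

$$
M(\eta,\varepsilon)=z^\star+\eta b_0+\varepsilon b_1+\frac{\varepsilon^2}{\eta+\varepsilon D/A}\,b_2+O(\eta^\kappa).
$$

In this case, changing the denominator of the mixed term removes the $O(\varepsilon^3/\eta^2)$ error in [1, Theorem 2].

### 3.2 A Family with Free Coefficients

Proposition 1 implies that the first $2\nu+2$ Taylor coefficients of $b$ determine all the others. We now construct models in which, in one coordinate, these first coefficients vary freely.

Let $(\xi_k)$ be independent fair signs. Fix a smooth compactly supported function $\chi$ equal to one near $[-4,4]^d$. For a symmetric matrix $H$ and $s\in\mathbb R$, define

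$$
G(\xi,z)=J\{e-\chi(e)(e^\top He)\,\ell\}+\xi\mathbf 1,\qquad e=z-s\ell. \tag{5}
$$

Here $Q=\mathbf 1\mathbf 1^\top$ and $b(\rho)=\beta(\rho)\ell$, where

$$\beta(\rho)=\operatorname{tr}(H\Sigma_\rho)=\sum_{k\ge0}\beta_k\rho^k.$$

**Lemma 1** (Remainder for complex steps). *There is a complex neighborhood $\mathcal N$ of $(J,H)=(-I,0)$ with the following properties.*

*(a) For real $(J,H)\in\mathcal N$, model (5) belongs to $\mathcal M_2$ and has the unique equilibrium $s\ell$. For $0<\varepsilon\le\eta\le1/2$, its updates are global contractions. Its unique invariant law has mean $\{s+m(\eta,\varepsilon)\}\ell$, where $m$ does not depend on $s$.*

*(b) The function $m$ extends holomorphically in $(\eta,\varepsilon,J,H)$ to*

$$|\arg\eta|,|\arg\varepsilon|<\pi/6,\qquad 0<2|\varepsilon|<|\eta|<1/2,\qquad (J,H)\in\mathcal N.$$

*Uniformly on this domain, $|m(\eta,\varepsilon)-\eta\beta(\varepsilon/\eta)|\le C_*|\eta|^2$.*

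The proof is in Appendix A.

**Proposition 2** (Free coefficients). *There is a nondegenerate closed cube $\mathcal Y\subset\mathbb R^{2\nu+2}$ and a map $y\mapsto(J(y),H(y))\in\mathcal N$, holomorphic near $\mathcal Y$ and real on $\mathcal Y$, such that*

$$\beta_{k-1}(J(y),H(y))=y_k,\qquad 1\le k\le2\nu+2.$$

*Proof idea.* At a block-triangular Jacobian, the derivative of the $\nu$ poles with respect to the $\nu$ entries of $B$ is a rescaled Sylvester operator. We choose the diagonal blocks to make it invertible. The matrix $H$ then controls the numerator. Appendix B gives the complete proof.

## 4 Extrapolation by a Rational Fit

Take $N=2\nu+3$, with the steps and weights of (3), and put $\Omega=\sum_j|w_j|$. Given estimates $\widehat M_j$ of $M(\eta_j)$, minimize

$$
\sum_{j=1}^N\Bigl\|\widehat M_j-\widehat z-\eta_j\frac{\widehat P(\rho_j)}{\widehat q(\rho_j)}\Bigr\|^2 \tag{6}
$$

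over $\widehat z\in\mathbb R^d$ and polynomials satisfying

$$\deg\widehat P\le\nu+1,\qquad\deg\widehat q\le\nu,\qquad\max_j|\widehat q(\rho_j)-1|\le\frac1{6\Omega}.$$

This rule uses only $p$ and the dimensions. The fitted polynomials need not be close to the true ones, but the fitted equilibrium is stable.

**Theorem 1** (Rational extrapolation). *For every model in $\mathcal M_\kappa$ and all sufficiently small $h$, a minimizer of (6) exists, and every minimizer satisfies*

$$\|\widehat z-z^\star\|\le C_*\Bigl(h^\kappa+\max_j\|\widehat M_j-M(\eta_j)\|\Bigr).$$

*Proof.* For fixed $\widehat q$, (6) is a linear least-squares problem of full column rank. Indeed, suppose $\widehat z+\eta_j\widehat P(\rho_j)/\widehat q(\rho_j)=0$ for every $j$. Multiplying by $w_j\widehat q(\rho_j)$ and summing gives $\widehat z=0$ by (3), and then $\widehat P=0$. The least-squares solution is thus continuous in $\widehat q$, which ranges over a compact set. A minimizer exists, and the lexicographically first one is a Borel function of the data.

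For small $h$, the true triple $(z^\star,P,q)$ is feasible. By (1), its residuals have norm at most

$$\sigma=C_*h^\kappa+\max_j\|\widehat M_j-M(\eta_j)\|.$$

Minimality implies that the vectors

$$v_j=\widehat z-z^\star+\eta_j(\widehat P/\widehat q-P/q)(\rho_j)$$

have norm at most $2\sqrt N\sigma$. The polynomial $\widehat Pq-P\widehat q$ has degree at most $2\nu+1=N-2$. Multiplying by $w_j(q\widehat q)(\rho_j)$ and applying (3) therefore gives

$$(\widehat z-z^\star)\sum_jw_j(q\widehat q)(\rho_j)=\sum_jw_j(q\widehat q)(\rho_j)\,v_j.$$

The constraints imply $|(q\widehat q)(\rho_j)-1|\le1/(2\Omega)$, so the sum on the left is at least $1/2$. Hence $\|\widehat z-z^\star\|\le6\Omega\sqrt N\sigma$. ∎

The bound is deterministic, so it also applies when the $\widehat M_j$ are finite tail averages. Their errors are amplified by a factor independent of $h$. This factor, and the required smallness of $h$, deteriorate as $p\downarrow1$.

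## 5 Lower Bounds

### 5.1 At Most $2d_xd_\theta+2$ Runs

Draw $(s,y)$ uniformly from $[0,1]\times\mathcal Y$, and use model (5) with the matrices of Proposition 2. This distribution depends only on $d_x$ and $d_\theta$.

**Theorem 2** (Lower bound for arbitrary rules). *Let $N\le2\nu+2$.*

*(a) Suppose $\gamma_N<2$. There are $\eta_0,C_*>0$ such that, for $0<h<\eta_0$ and $\tau>0$, every $N$-run rule satisfies*

$$\mathbb P\bigl(\|\widehat z_h-z^\star\|\le\tau\bigr)\le C_*\,\tau\,h^{-\gamma_N}. \tag{7}$$

*This holds even if the rule may choose its steps anywhere in $[h,\eta_0]$. Consequently, for each rule and almost every $(s,y)$, the error is not $o(h^{\gamma_N})$.*

*(b) There are $\rho_0,c,C_*>0$ with the following property. Suppose the rule may leave the path and adaptively choose any fast steps in $[h,Lh]$ and any ratios in $(0,\rho_0]$, provided the ratios are pairwise at least $\Delta\in(0,1]$ apart. If $Lh\le c\Delta^{N-1}$, then*

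$$\mathbb P\bigl(\|\widehat z_h-z^\star\|\le\tau\bigr)\le\frac{C_*\tau}{h\Delta^{N-1}}.$$

*Proof idea.* The observations can be recoded as $N$ divided differences. Up to a shift depending on $s$, the $k$th is a small perturbation of $y_k$. Changing $s$ by $h^{\gamma_N}$ changes these shifts by only a bounded amount. A change-of-variables inequality that tolerates adaptive steps then shows that the uncertainty in $y$ hides $s$ at this scale. Appendix C gives the complete proof.

Part (b) shows that the obstruction extends beyond power-law paths. With fixed, distinct, small ratios, $2\nu+2$ runs cannot improve the order of a single run.

### 5.2 Linear Rules

For linear rules, the obstruction persists past the threshold.

**Proposition 3** (Linear lower bound). *Let $N$ be any positive integer with $\gamma_N<2$. There are $N$ fixed models in $\mathcal M_2$ such that, for every linear $N$-run rule and all small $h$, the error is at least $ch^{\gamma_N}$ on one of them.*

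The proof is in Appendix C.4.

### 5.3 The Remainder Exponents

**Theorem 3** (Limit imposed by smoothness). *Let $\kappa\in\{3/2,2\}$. Consider any rule with a fixed number of runs, fast steps in $[h,Lh]$, and arbitrary slow steps $0<\varepsilon_j\le\eta_j$. There is a model in $\mathcal M_\kappa$, with additive independent noise and a unique invariant law, such that*

$$\|\widehat z_h-z^\star\|\ge\frac{h^\kappa}{\log^4(1/h)}$$

*for $h=4^{-n}$ and all sufficiently large $n$.*

The proof is in Appendix D. It follows that the exponent $\kappa$ in (1) cannot be increased on $\mathcal M_\kappa$. Otherwise the common-ratio rule $2M(h,h^2)-M(2h,2h^2)$ would contradict the theorem.

## 6 The Optimal Order

**Theorem 4** (Optimal order along a path). *Fix $d_x,d_\theta\ge1$, $p>1$ and $\kappa\in\{3/2,2\}$. The largest order of an $N$-run rule on $\mathcal M_\kappa$ is*

$$
\begin{cases}
\min\{1+(N-1)(p-1),\ \kappa\},&N\le2d_xd_\theta+2,\\
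\kappa,&N\ge2d_xd_\theta+3.
\end{cases}
$$

*Among linear rules, the first expression is the largest order for every $N$. In particular, the least number of runs attaining order $\kappa$ is*

$$\min\Bigl\{2d_xd_\theta+3,\ \ 1+\Bigl\lceil\frac{\kappa-1}{p-1}\Bigr\rceil\Bigr\},$$

*and for linear rules it is the second entry of this minimum.*

*Proof.* The rule (3) and Theorem 1 attain the stated orders. Theorem 3 excludes every order above $\kappa$. If $\gamma_N<\kappa$, then $\gamma_N<2$. Since $\mathcal M_2\subseteq\mathcal M_\kappa$, Theorem 2(a) excludes orders above $\gamma_N$ when $N\le2\nu+2$, and Proposition 3 excludes them for linear rules with any $N$. ∎

## 7 Conclusion

Path-adapted Richardson–Romberg weights have optimal order for up to $2d_xd_\theta+2$ runs. At $2d_xd_\theta+3$ runs, a rational fit removes the entire first-order bias, and further runs cannot improve the order on the two classes considered. These are asymptotic statements, and we have not optimized constants or sampling variance. For smoother classes, the exact number of runs needed to exceed order two remains open.

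## Appendix A: Proof of Lemma 1

**Step 1: Choice of the neighborhood.** Write (5) as $G=-e+g(e)+\xi\mathbf 1$, where

$$g(e)=(J+I)e-\chi(e)(e^\top He)J\ell.$$

On the complex polydisc $\|e\|_\infty\le4$, interpret $\chi$ as one. Choose a bounded $\mathcal N$ small enough that:

- $|\partial_jg_i|\le1/(4d)$ on this polydisc and, for real $(J,H)$, on all of $\mathbb R^d$;
- $A$ and $S$ are Hurwitz;
- $\mathscr A(\rho)^{-1}$ is uniformly bounded for complex $|\rho|\le1/2$.

The last condition is possible because, at $J=-I$, the operator $\mathscr A(\rho)$ multiplies $U,R,V$ by $-2,-(1+\rho),-2$.

For real parameters, each update contracts the maximum norm by the factor $1-3\varepsilon/4$, and $g$ is a contraction with $g(0)=0$. The invariant law and the equilibrium are therefore unique.

**Step 2: The stationary solution.** Let $\alpha_i\in\{\eta,\varepsilon\}$ be the step of coordinate $i$. For all the real and complex steps in the lemma,

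$$|1-\alpha_i|^2\le1-\sqrt3|\alpha_i|+|\alpha_i|^2\le1-|\alpha_i|.$$

Consider bounded stationary $\mathbb C^d$-valued functions of the sign sequence, with norms $\|u\|_r=\max_i\|u_{0,i}\|_{L^r}$ for $1\le r\le\infty$. The filter

$$(\mathcal Fu)_{k,i}=\alpha_i\sum_{n\ge0}(1-\alpha_i)^nu_{k-1-n,i}$$

has norm at most $2$ in each of them, since $|1-\alpha_i|\le1-|\alpha_i|/2$. The stationary recursion is

$$e=\mathcal F(g(e)+\xi\mathbf 1).$$

The right side preserves the ball $\|e\|_\infty\le4$ and is $\frac12$-Lipschitz on it in every $\|\cdot\|_r$. Its iterates from zero converge uniformly and are holomorphic in the parameters for each sign sequence. The limit $e_k$ depends only on signs before time $k$, and

$$m=\mathbb E[e_0^\top He_0]$$

is holomorphic.

Since $\sum_n|\alpha_i|^2|1-\alpha_i|^{2n}\le|\alpha_i|$, Khintchine's inequality gives, for each finite $r$,

$$\|e\|_r\le2\|\mathcal F(\xi\mathbf 1)\|_r\le C_*|\eta|^{1/2}. \tag{8}$$

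This verifies the moment conditions of $\mathcal M_2$. For real parameters, stationarity gives $\mathbb EG=0$, and hence $\mathbb Ee_0=m\ell$. Part (a) follows.

**Step 3: Comparison with the linear recursion.** The operator $\mathcal L=\{I-\mathcal F(J+I)\}^{-1}\mathcal F$ has norm at most $4$. We have $e=u+v$, where

$$u=\mathcal L(\xi\mathbf 1),\qquad v=-\mathcal L\{(e^\top He)J\ell\}.$$

The process $u$ is the solution for $H=0$. Thus (8) gives $\|u\|_r\le C_*|\eta|^{1/2}$ and $\|v\|_r\le C_*|\eta|$.

Let a prime denote replacing every $\xi_k$ by $-\xi_k$. This preserves the law of the signs, and $u'=-u$. Hence $e+e'=v+v'$ and

$$e^\top He-e'^\top He'=(e-e')^\top H(v+v').$$

By Hölder's inequality, $\|v-v'\|_2\le C_*|\eta|^{3/2}$. Therefore

$$2\,\mathbb E[u_0^\top Hv_0]=\mathbb E[u_0^\top H(v_0-v_0')]=O(|\eta|^2).$$

With $W=\mathbb E[u_0u_0^\top]$, we conclude that $m=\operatorname{tr}(HW)+O(|\eta|^2)$.

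**Step 4: The linear covariance.** The recursion $u_{k+1}=(I+\eta D_\rho J)u_k+\eta\xi_kD_\rho\mathbf 1$ and independence give

$$D_\rho JW+WJ^\top D_\rho+\eta D_\rho(Q+JWJ^\top)D_\rho=0.$$

Thus $W/\eta$ solves (2) with $Q$ replaced by $Q+JWJ^\top=Q+O(|\eta|)$. The bound on $\mathscr A(\rho)^{-1}$ yields $W=\eta\Sigma_\rho+O(|\eta|^2)$, proving part (b). ∎

## Appendix B: Proof of Proposition 2

Write $q=1+q_1\rho+\cdots+q_\nu\rho^\nu$. In this appendix $P=q\beta$ is a scalar polynomial. We seek a real $J$ near $-I$ at which:

1. the differential of $J\mapsto(q_1,\ldots,q_\nu)$ is onto;
2. $q_\nu\ne0$, and the linear map $H\mapsto P$ is onto the polynomials of degree at most $\nu+1$.

Each property follows from the nonvanishing of suitable rational functions of $J$, namely minors and the coefficient $q_\nu$. If it holds at one point where $\mathscr A(0)$ is invertible, it holds on a dense open set. We may therefore check the two properties at different points. In both checks,

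$$A=-\operatorname{diag}(a_i),\qquad D=-\operatorname{diag}(\lambda_j),$$

where $a_i,\lambda_j>0$ and the $\nu$ ratios $a_i/\lambda_j$ are distinct.

**Step 1: The numerator.** Take $B=C=0$. Then $q=\prod_{i,j}(1+\rho\lambda_j/a_i)$. By (4), the entries of $\Sigma_\rho$ include

$$\frac1{2a_1},\qquad\frac{\rho}{2\lambda_1},\qquad\frac{\rho}{a_i+\rho\lambda_j}\quad(i\le d_x,\ j\le d_\theta).$$

These $\nu+2$ functions are linearly independent because the poles are distinct. This proves property 2.

**Step 2: The derivative of the poles.** If $d_x=d_\theta=1$, then $q_1=D/A$ and property 1 is immediate. Otherwise, set every entry of $C$ equal to one and vary $B$ near zero. The first and third homogeneous equations in (4) give

$$
U_{ik}=\rho\,\frac{\sum_l(B_{il}R_{kl}+R_{il}B_{kl})}{a_i+a_k},\qquad
V_{lj}=\frac{\sum_k(R_{kj}+R_{kl})}{\lambda_j+\lambda_l}.
$$

Up to a nonzero factor independent of $B$ and $\rho$, $\det\mathscr A(\rho)$ is therefore the determinant of

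$$R\longmapsto\Bigl(-(a_i+\rho\lambda_j)R_{ij}+\sum_lB_{il}V_{lj}+\sum_kU_{ik}\Bigr)_{ij}.$$

This operator is diagonal at $B=0$, and its determinant has simple roots $\rho_{ij}=-a_i/\lambda_j$. To first order in $B$, only the diagonal entries affect the determinant. The entry indexed by $(i,j)$ is

$$
-(a_i+\rho\lambda_j)+\frac{B_{ij}}{2\lambda_j}+\sum_l\frac{B_{il}}{\lambda_j+\lambda_l}
+\rho\Bigl(\frac{B_{ij}}{2a_i}+\sum_k\frac{B_{kj}}{a_i+a_k}\Bigr).
$$

At $\rho=\rho_{ij}$, the two isolated terms in $B_{ij}$ cancel. The derivative of this root in the direction $B$ thus satisfies

$$
\lambda_j^2\,\dot\rho_{ij}=(BT_\lambda^\top-T_aB)_{ij},\qquad
(T_a)_{ik}=\frac{a_i}{a_i+a_k},\quad (T_\lambda)_{jl}=\frac{\lambda_j}{\lambda_j+\lambda_l}.
$$

The Sylvester operator on the right is invertible when $T_a$ and $T_\lambda$ have no common eigenvalue.

**Step 3: Separation of the spectra.** Suppose $d_\theta\ge d_x$, so that $d_\theta\ge2$. Fix distinct $a_i$. The matrix $T_a$ is a positive diagonal matrix times a positive definite Cauchy matrix. Its eigenvalues are positive and sum to $d_x/2$. They all lie in $(0,d_\theta/2)$: if $d_x\ge2$, each is below $d_x/2$, and if $d_x=1$, the only one is $1/2$.

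As all $\lambda_j\to1$, the spectrum of $T_\lambda$ approaches $\{0,d_\theta/2\}$. Distinct $\lambda_j$ sufficiently close to one therefore give disjoint spectra and distinct ratios $a_i/\lambda_j$. If $d_x>d_\theta$, exchange the roles of $a$ and $\lambda$ in this step. Simple roots are local coordinates for $q$, so property 1 holds.

**Step 4: Taylor coefficients as coordinates.** Choose a real $J$ near $-I$ with both properties. By property 2, choose a small real $H$ with $(J,H)\in\mathcal N$ for which $P$ is a nonzero constant. Since $q$ does not depend on $H$, the map $(J,H)\mapsto(P,q)$ has surjective differential at this point.

Now consider the map from $(P,q)$ to the first $2\nu+2$ Taylor coefficients of $P/q$. Both spaces have dimension $2\nu+2$. If $(\dot P,\dot q)$ is in the kernel of its differential, then $\dot Pq-P\dot q$ vanishes to order $2\nu+2$ at zero. Its degree is at most $2\nu+1$, so $\dot Pq=P\dot q$.

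Since $\deg q=\nu\ge\deg(P\dot q)$, the polynomial $\dot P$ is constant. Evaluating at zero, where $\dot q(0)=0$, gives $\dot P=0$ and then $\dot q=0$.

Thus $(J,H)\mapsto(\beta_0,\ldots,\beta_{2\nu+1})$ has surjective differential. Restrict it to a real affine subspace on which the differential is bijective. The holomorphic inverse function theorem, applied on the complexification of that subspace, gives the required map. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 3

### C.1 Divided Differences on the Path

Assume $\gamma_N<2$, or equivalently $N-1<1/\delta$. For model (5), put

$$\omega(\rho)=\rho^{-1/\delta},\qquad f(\rho)=\omega(\rho)\,m(\rho^{1/\delta},\rho^{p/\delta}).$$

On the path $\rho=\eta^\delta$, we have $\omega(\rho)=1/\eta$ and $M(\eta)=\{s+\eta f(\rho)\}\ell$.

By Lemma 1, $f-\beta$ is holomorphic for small $\rho$ with $|\arg\rho|<\pi\delta/(6p)$, and is bounded there by $C_*|\rho|^{1/\delta}$. Cauchy's estimate on a disc of radius $c\rho$ gives, for small positive $\rho$,

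$$|(f-\beta)^{(k-1)}(\rho)|\le C_*\rho^{1/\delta-(k-1)},\qquad1\le k\le N.$$

All these exponents are positive. By the Hermite–Genocchi formula, $f[\rho_1,\ldots,\rho_k]$ is an average of $f^{(k-1)}/(k-1)!$ over the interval spanned by the nodes. Consequently,

$$f[\rho_1,\ldots,\rho_k]-\beta_{k-1}\longrightarrow0\quad\text{as }\max_j\rho_j\to0, \tag{9}$$

uniformly on $\mathcal N$ and regardless of the spacing of the nodes. For nodes at least $h^\delta$, the same formula gives

$$|\omega[\rho_1,\ldots,\rho_k]|\le C_*h^{-\gamma_k}\le C_*h^{-\gamma_N}. \tag{10}$$

### C.2 An Adaptive Change of Variables

Lipschitz constants below refer to the maximum norm, and $|E|$ denotes Lebesgue measure.

**Lemma 2.** *Let $Z\subset\mathbb R^N$ be a Borel set and $t:Z\to\mathbb R^N$ a Borel map. Suppose that, for each $k$, the function $t_k(y)-y_k$ is $\frac12$-Lipschitz on every level set of $(t_1,\ldots,t_{k-1})$, which for $k=1$ means on $Z$. Then $|t^{-1}(E)|\le2^N|E|$ for every Borel set $E$.*

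*Proof.* Extend $t_1(y)-y_1$ to a $\frac12$-Lipschitz function on $\mathbb R^N$, and write $y=(y_1,y')$. For fixed $y'$, the map $y_1\mapsto t_1(y)$ is an increasing bijection with a $2$-Lipschitz inverse $\psi(\cdot,y')$. This proves the case $N=1$.

If $t_1(y)=t_1(\tilde y)$, then $|y_1-\tilde y_1|\le\frac12\|y-\tilde y\|_\infty$. Hence $y'\mapsto(\psi(u,y'),y')$ is an isometry for each $u$. In this parametrization, $(t_2,\ldots,t_N)$ satisfies the hypothesis in dimension $N-1$. Writing $E_u$ for the section of $E$ at first coordinate $u$, induction and Fubini's theorem give

$$
|t^{-1}(E)|\le2\iint\mathbb 1_{t^{-1}(E)}(\psi(u,y'),y')\,dy'\,du\le2^N\int|E_u|\,du=2^N|E|.\qquad∎
$$

### C.3 Proof of Theorem 2

**Step 1: Recode the observations.** We first prove (a). Substitute $(J(y),H(y))$ into (9). The convergence is uniform on a complex neighborhood of $\mathcal Y$, so Cauchy's estimate extends it to first derivatives in $y$ on $\mathcal Y$. Choose $\eta_0$ so small that

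$$y\longmapsto f[\rho_1,\ldots,\rho_k]-y_k$$

is bounded by one and $\frac12$-Lipschitz on $\mathcal Y$, for all $k\le N$ and all distinct nodes in $(0,\eta_0^\delta]$.

Condition on the coordinates $y_k$ with $k>N$. From now on, $y$ denotes the first $N$ coordinates. Partition $[0,1]$ into at most $2h^{-\gamma_N}$ intervals of length at most $h^{\gamma_N}$. Fix one interval $I$, with left endpoint $s_0$. For $s\in I$, run the rule and set

$$u_j=\frac{\ell^\top M(\eta_j)-s_0}{\eta_j}.$$

Let $t_k$ be the divided difference of $u_1,\ldots,u_k$ at $\rho_1,\ldots,\rho_k$. Then

$$t_k=(s-s_0)\,\omega[\rho_1,\ldots,\rho_k]+f[\rho_1,\ldots,\rho_k]. \tag{11}$$

By (10), the vector $t=(t_1,\ldots,t_N)$ lies in a cube $\mathcal T$ that does not depend on $h$, $I$ or the rule.

Newton's interpolation formula recovers $u_k$ from $t_1,\ldots,t_k$ and $\rho_1,\ldots,\rho_k$. The full observation is then $(s_0+\eta_ku_k)\ell$. By induction, $t_1,\ldots,t_{k-1}$ determine $\rho_1,\ldots,\rho_k$. Moreover, $\ell^\top\widehat z_h=\Psi(t)$ for a Borel function $\Psi$ that depends only on the rule, $h$ and $s_0$.

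**Step 2: Bound the probability of success.** Fix $s\in I$. On a level set of $(t_1,\ldots,t_{k-1})$, the nodes in (11) are constant, so $t_k-y_k$ is $\frac12$-Lipschitz there. Lemma 2 gives

$$
\int_I\bigl|\{y:|\Psi(t(s,y))-s|\le\tau\}\bigr|\,ds
\le2^N\int_{\mathcal T}\bigl|\{s\in I:|\Psi(t)-s|\le\tau\}\bigr|\,dt
\le2^{N+1}|\mathcal T|\,\tau.
$$

Since $z^\star=s\ell$, summing over the intervals and dividing by the volume of the parameter cube proves (7).

For any $a>0$, an error that is $o(h^{\gamma_N})$ is eventually at most $ah^{\gamma_N}$ along $h=1/n$. By (7) and Fatou's lemma, this event has probability at most $C_*a$. Letting $a\downarrow0$ completes (a).

**Step 3: Separated ratios.** For (b), define $u_j$ and $t_k$ in the same way from the observed means, using intervals of length at most $h\Delta^{N-1}$. Lemma 1 gives

$$u_j=(s-s_0)/\eta_j+\beta(\rho_j)+O(Lh).$$

By Cauchy's estimate, the remainder at fixed steps also has $y$-gradient $O(Lh)$.

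A divided difference on $k$ nodes that are pairwise $\Delta$ apart is at most $k\Delta^{1-k}$ times the largest absolute value of the data. The first term therefore contributes $O(1)$ to $t_k$. The remainder contributes $O(Lh\Delta^{1-N})$, both in value and in gradient. Finally, $\beta[\rho_1,\ldots,\rho_k]-y_k$ and its gradient are $O(\rho_0)$.

For small $\rho_0$ and $c$, the vector $t$ is thus bounded and satisfies the hypothesis of Lemma 2. Step 2 applies with at most $2/(h\Delta^{N-1})$ intervals. ∎

### C.4 Proof of Proposition 3

Choose distinct $\lambda_1,\ldots,\lambda_N$ close to one and a small $a>0$. Let model $l$ be (5) with

$$s=0,\qquad J=-\operatorname{diag}(I_{d_x},\lambda_lI_{d_\theta}),\qquad z^\top Hz=a(2x_1^2-\lambda_lx_1\theta_1).$$

These parameters lie in $\mathcal N$. By Step 1 of Appendix B, model $l$ has $\beta(\rho)=a/(1+\lambda_l\rho)$. Let $f_l$ be its function from Appendix C.1.

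By (9), the matrix $(f_l[\rho_1,\ldots,\rho_k])_{k,l}$ converges to the invertible Vandermonde matrix $(a(-\lambda_l)^{k-1})_{k,l}$, uniformly in the choice of steps. By (10), there are therefore coefficients $v_l=O(h^{-\gamma_N})$ such that

$$\sum_lv_lf_l[\rho_1,\ldots,\rho_k]=\omega[\rho_1,\ldots,\rho_k],\qquad1\le k\le N.$$

Equivalently, $\sum_lv_l\eta_jf_l(\rho_j)=1$ for every $j$.

The signed error of the linear rule on model $l$ is $E_l=\sum_jw_j\eta_jf_l(\rho_j)$. Since the weights sum to one, $\sum_lv_lE_l=1$. Hence $\max_l|E_l|\ge ch^{\gamma_N}$. ∎

## Appendix D: Proof of Theorem 3

**Step 1: A random model.** Let $\zeta_1,\zeta_2,\ldots$ be independent standard Gaussian variables, and put

$$
c_i=i^{-2}4^{-\kappa i},\qquad\phi(x)=\sum_{i\ge1}c_i\zeta_i\cos(2^ix),\qquad
G(\xi,z)=-z+\xi\iota+\phi(x_1)\ell,
$$

with independent fair signs as inputs. Almost surely $\sum_ii^{-2}|\zeta_i|<\infty$, so $\phi$ has bounded continuous derivatives through order $2\kappa$. The equilibrium is $z^\star=\phi(0)\ell$, and $J=-I$.

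For each such $\phi$, the recursion is triangular and has a unique invariant law. Its first coordinate is $x_1=\eta\sum_{k\ge0}(1-\eta)^k\xi_{-1-k}$. Its last coordinate is a convex combination of past values of $\phi(x_1)$, and the other coordinates vanish. Khintchine's inequality and the Lipschitz continuity of $\phi$ give $\mathbb E\|z-z^\star\|^6=O(\eta^3)$, uniformly in the slow step. Thus the model belongs to $\mathcal M_\kappa$.

Its stationary mean is

$$
M(\eta,\varepsilon)=\ell\sum_ic_i\zeta_i\varphi_i(\eta),\qquad
\varphi_i(\eta)=\prod_{k\ge0}\cos\bigl(2^i\eta(1-\eta)^k\bigr).
$$

This does not depend on $\varepsilon$, so we may again assume that the $N$ fast steps are distinct.

**Step 2: A direction that the runs do not observe.** Set $h=4^{-n}$. For fixed $l\ge0$, expanding $\log\cos$ and summing geometric series gives

$$
\log\varphi_{n+l}(ht)=-\frac{4^lt}{2(2-ht)}+O(h),
$$

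locally uniformly on $\operatorname{Re}t>0$. Hence $\varphi_{n+l}(ht)\to\exp(-4^{l-1}t)$ locally uniformly there.

For any distinct $\eta_1,\ldots,\eta_N\in[h,Lh]$, there is a unit vector $(u_0,\ldots,u_N)\in\mathbb R^{N+1}$ with

$$\sum_{l=0}^Nu_l\varphi_{n+l}(\eta_j)=0,\qquad1\le j\le N.$$

We claim that $|\sum_lu_l|\ge c$ for all large $n$, uniformly over the steps and such vectors. Otherwise, along a subsequence, these vectors converge to a unit vector $u$ with $\sum_lu_l=0$. The nonzero exponential sum

$$F(t)=\sum_{l=0}^Nu_l\exp(-4^{l-1}t)$$

then vanishes at zero. By Hurwitz's theorem, it also has at least $N$ zeros in $[1,L]$, counted with multiplicity. But Rolle's theorem shows that a nonzero sum of $N+1$ real exponentials has at most $N$ real zeros, counted with multiplicity. This proves the claim.

**Step 3: The conditional variance.** Each observation is a linear functional of $\zeta$ with coefficient sequence $(c_i\varphi_i(\eta_j))_i$. This functional is fixed once the earlier observations are given. By successive Gaussian conditioning, $\phi(0)=\sum_ic_i\zeta_i$ is Gaussian given all the observations. Its conditional standard deviation is the Euclidean distance from $(c_i)_i$ to the span of the $N$ observed coefficient sequences.

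Consider the sequence with entry $u_l/c_{n+l}$ at position $n+l$, for $0\le l\le N$, and zeros elsewhere. It is orthogonal to this span and has norm at most $1/c_{n+N}$. Its inner product with $(c_i)_i$ is $\sum_lu_l$. The conditional standard deviation is therefore at least $c\,c_{n+N}$, which is at least a constant multiple of $h^\kappa n^{-2}$. It follows that

$$\mathbb P\bigl(\|\widehat z_h-z^\star\|\le h^\kappa n^{-4}\bigr)\le C_*n^{-2}.$$

By the Borel–Cantelli lemma, almost every model has error greater than $h^\kappa n^{-4}$ for all large $n$. Since $n\le\log(1/h)$, the theorem follows. ∎
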